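# Cumulative Error of Projected Gradient Tracking With Different Constraint Sets: A Sharp Fractional Power of the Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected gradient tracking solves smooth strongly convex problems over a fixed strongly connected digraph with self-loops, when the agents hold different compact convex sets with a common interior point. Its known analysis bounds the sum of the first $T$ squared errors by $O(\ln T)$. This article determines how much of that logarithm is real. For step-sizes $a/t$ with $a$ above an explicit threshold, the sum is $O((\ln T)^{2\theta/\pi})$, where $\theta$ is the sector angle of the weighted Laplacian. On every such network, no nonincreasing step-size sequence has a better worst-case order. The hard problems depend on $T$ and on the sequence, and have dimension $O(\ln T)$. With uniform weights, the worst-case sum is therefore bounded exactly on undirected graphs, and has order $(\ln T)^{1-2/n}$ on the directed ring of $n$ agents. We also show that the last iterate has squared error $O(1/T)$ without epochs, and that no nonnegative step-sizes improve this worst-case order.**

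***Index Terms*—Cumulative error, different constraint sets, directed graphs, gradient tracking, lower bounds.**

## I. Introduction

Gradient tracking is a standard tool for optimization in multiagent systems. For smooth strongly convex problems without constraints, it converges linearly with a constant step-size, also over unbalanced graphs [2], [3], and its exact worst-case rates have recently been studied [4]. A projected version is available when all agents know the same constraint set [5].

Different constraint sets are harder. Projected consensus methods handle them with diminishing step-sizes [6], [7]. Cheng, Liang, Fan, and Hong [1] showed that projected gradient tracking with a constant step-size can miss the solution. For step-sizes proportional to $1/t$, their estimates [1, (21)–(22)] bound the cumulative squared error by $O(\ln T)$, which gives the rate $O(\ln T/T)$ for the time average. They then added an epoch scheme to obtain $O(1/T)$. We know of no sharper analysis of this iteration. Other algorithms use additional dual variables to allow a constant step-size [8], or to reach $O(1/k^2)$ with $O(k\ln k)$ communication rounds [9].

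This raises the question of whether the logarithm belongs to the iteration or to its proof. For centralized stochastic gradient descent, the expected squared distance is $O(1/t)$ without epochs [10]. The same holds for a common set over an undirected graph [11, Lemma 3.8]. Summing such a bound still gives $\ln T$, so the real issue is whether one problem can keep the error at order $1/t$ on many time scales.

We find that the answer depends on the network through a single angle. Under the assumptions of Section II, the contributions are as follows.

1) We give a three-dimensional counterexample, depending on the horizon $T$, on which all nonnegative step-sizes leave a squared error of at least $1/(8T)$, with or without epochs.
2) For step-sizes $a/t$ with $a$ above a threshold, including those of [1], we prove the rate $O(1/T)$ for the last iterate and the bound $O((\ln T)^{2\theta/\pi})$ for the cumulative squared error. The exponent is always less than one.
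3) For every network, we prove a matching lower bound on the cumulative error for all nonincreasing step-sizes, in dimension $O(\ln T)$.

Complexity bounds on digraphs are usually expressed through the spectral gap and the skewness of the Perron vector [12]. Laplacian angles are known from stability conditions [13], and $\theta$ is the essential phase used for synchronization in [14]. Our upper bound applies the multiplier idea of Zames and Falb [15] across dyadic time scales, with a fractional difference as the multiplier. Our lower bound uses a helix in Hilbert space, in the spirit of [16].

Section II formulates the problem. Section III presents the counterexample and the two bounds. Section IV evaluates the exponent on examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\mathbf x=\mathrm{col}\{x_i\}_{i=1}^n$ with $x_i\in\mathbb R^m$. An $n\times n$ matrix $A$ acts on such vectors as $A\otimes I_m$. The Euclidean projection onto $\mathcal X$ is $P_{\mathcal X}$, and $\mathbb B_R$ is the closed ball of radius $R$ at the origin. The imaginary unit is $\mathrm i$, and $z^{\mathsf H}$ is the conjugate transpose of $z$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ through the inner product $\mathrm{Re}\,z^{\mathsf H}z'$.

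The positive constants $c$, $C$, and those in $O(\cdot)$ may change between lines. They depend only on the weights, the parameters in Assumptions 2 and 3, and the step-size coefficient $a$ where it appears. They never depend on $t$, $T$, $m$, or the particular problem.

### B. Graph Theory

*Assumption 1:* The digraph has $n\ge2$ nodes, is strongly connected, and has all self-loops. The matrix $\Phi=[\phi_{ij}]$ is row stochastic and $\Psi=[\psi_{ij}]$ is column stochastic. Their $(i,j)$ entries are positive exactly when $j$ sends to $i$.

Let $p$ and $u$ be the positive probability vectors with $p^\top\Phi=p^\top$ and $\Psi u=u$. Put $\Pi=\mathrm{diag}(p)$, $\kappa=p^\top u$, and

$$\bar x=\sum_ip_ix_i,\qquad \mathbf x^\perp=\mathbf x-\mathbf 1\otimes\bar x,\qquad \langle\mathbf x,\mathbf x'\rangle_p=\langle\Pi\mathbf x,\mathbf x'\rangle .$$

Then $\|\mathbf x\|_p^2=\|\bar x\|^2+\|\mathbf x^\perp\|_p^2$, and $\Phi$ preserves $\bar x$. For some $\gamma\in(0,1)$,

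$$\|\Phi\mathbf x^\perp\|_p\le\gamma\|\mathbf x^\perp\|_p,\qquad \|\Psi^t-u\mathbf 1^\top\|\le C\gamma^t. \tag{1}$$

The first bound holds because Jensen's inequality $\|\Phi\mathbf x\|_p\le\|\mathbf x\|_p$ is strict away from consensus. The second follows from the Perron–Frobenius theorem.

The weighted Laplacian $\Lambda=\Pi(I-\Phi)$ satisfies $\Lambda\mathbf 1=0$, $\mathbf 1^\top\Lambda=0$, and $\mathrm{Re}\,\zeta^{\mathsf H}\Lambda\zeta=\frac12\sum_{i,j}p_i\phi_{ij}|\zeta_i-\zeta_j|^2$. Define its *sector angle* and two exponents by

$$\theta=\max_{\zeta\in\mathbb C^n\setminus\mathbb C\mathbf 1}\big|\arg\zeta^{\mathsf H}\Lambda\zeta\big|\in\Big[0,\frac\pi2\Big),\qquad \nu=\frac{2\theta}{\pi},\qquad\beta=1-\nu .$$

We have $\theta=0$ exactly when $\Lambda$ is symmetric, that is, when $\Phi$ is reversible.

### C. Problem Formulation

The agents seek the solution $x^\star$ of

$$\min_x\ f(x)=\sum_{i=1}^nf_i(x)\qquad\text{s.t.}\quad x\in\mathcal X_o=\bigcap_{i=1}^n\mathcal X_i .$$

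*Assumption 2:* Each $\mathcal X_i\subseteq\mathbb B_R$ is closed and convex, and $\mathcal X_o$ contains a ball of radius $r>0$.

*Assumption 3:* On $\mathbb B_R$, each $f_i$ is $\sigma$-strongly convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le G$.

Let $\mathcal X=\prod_i\mathcal X_i$. The class $\mathcal P(\sigma,L,G,R,r)$ consists of all such problems, in all dimensions, together with initial points $\mathbf x(1)\in\mathcal X$. With $\nabla(t)=\mathrm{col}\{\nabla f_i(x_i(t))\}$ and $\mathbf g(1)=-\nabla(1)$, projected gradient tracking [1, Algorithm 1] is

$$\begin{aligned}\mathbf x(t+1)&=P_{\mathcal X}\big(\Phi\mathbf x(t)+\alpha(t)\mathbf g(t)\big),\\ \mathbf g(t+1)&=\Psi\mathbf g(t)-\nabla(t+1)+\nabla(t).\end{aligned}\tag{2}$$

By induction,

$$\mathbf g(t)=-\nabla(t)+\sum_{\tau=1}^{t-1}\Psi^{t-1-\tau}(I-\Psi)\nabla(\tau). \tag{3}$$

Our main object is the cumulative squared error

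$$E(T)=\sum_{t=1}^T\|\mathbf x(t)-\mathbf 1\otimes x^\star\|^2 .$$

## III. Worst-Case Convergence

We first examine one time scale, and then determine how the errors of different scales add up.

### A. Counterexample

Let $C_0=1+\sum_{k\ge0}\|\Psi^k(I-\Psi)\|_\infty$ and $\psi_0=\inf_{t\ge0,\,i}(\Psi^t\mathbf 1)_i$. By Assumption 1 and (1), $C_0<\infty$ and $\psi_0>0$. Fix $\epsilon\in(0,1/2]$, write $x=(s,\xi,\eta)\in\mathbb R^3$, and let $\mathcal B=[-1,\epsilon]\times[-1,1]^2$. Consider

$$\begin{aligned}f_i(x)&=\tfrac12\|x\|^2+\tfrac{3C_0}{\psi_0}(\xi+\eta),\qquad x_i(1)=(\epsilon,0,0),\\ \mathcal X_1&=\mathcal B\cap\{\xi\ge-\epsilon s,\ 2\xi\ge\eta\},\\ \mathcal X_i&=\mathcal B\cap\{\eta\ge-\epsilon s,\ 2\eta\ge\xi\},\qquad i\ge2 .\end{aligned}\tag{4}$$

On $\mathcal X_o$ we have $\xi,\eta\ge0$, so $x^\star=0$. Also, $\mathcal X_o$ contains the ball of radius $1/10$ at $(-\frac12,\frac12,\frac12)$. Thus (4) belongs to $\mathcal P(1,1,G,2,\frac1{10})$ with $G$ independent of $\epsilon$.

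A *restart* replaces each $x_i$ by an average of its earlier values and resets $g_i=-\nabla f_i(x_i)$. The epoch scheme of [1] consists of steps of (2) and restarts.

***Theorem 1:*** Let Assumption 1 hold, $T\ge2$, and $\epsilon=(2T)^{-1/2}$. Apply (2) to (4) with any nonnegative step-sizes and any restarts. Then every convex combination $x$ of the points $x_i(t)$, $t\le T$, satisfies

$$\|x-x^\star\|^2\ge\frac1{8T}.$$

*Proof:* Let $\underline s(t)=\min_is_i(t)$ and $\mathcal O=\{s\ge0,\ \xi\le0,\ \eta\le0\}$. We establish three facts for every $\epsilon\in(0,1/2]$. We treat agent 1, since the others are handled by exchanging $\xi$ and $\eta$. Let $(s',\xi',\eta')$ be its point before the projection at time $t$, and $(s,\xi,\eta)$ the point after it.

(a) We always have $s\ge\min\{\epsilon,s'\}$. Otherwise, raising $s$ would preserve feasibility and shorten the distance.

Now suppose that all iterates up to time $t$ lie in $\mathcal O$. In (3), a constant gradient $v$ contributes $-\Psi^{t-1}\mathbf 1\otimes v$. Applying (3) coordinatewise, with time counted from the last restart, gives

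$$s'\ge\underline s(t)-C_0\epsilon\alpha(t),\qquad \xi',\eta'\le-2C_0\alpha(t).$$

(b) If $s\ge0$, the new iterate lies in $\mathcal O$. Indeed, $(s,\min\{\xi,0\},\min\{\eta,0\})$ belongs to $\mathcal X_1$ and is at least as close to $(s',\xi',\eta')$.

(c) If $\alpha(t)\ge\epsilon^2/C_0$, then $s\ge\underline s(t)$. In this case $\xi',\eta'\le-2\epsilon^2$. Hence the projection onto $\mathcal B\cap\{\xi\ge-\epsilon s\}$ is given by

$$s=P_{[-1,\epsilon]}\Big(\frac{s'-\epsilon\xi'}{1+\epsilon^2}\Big),\qquad\xi=-\epsilon s,\qquad\eta=\max\{\eta',-1\}.$$

This point satisfies $2\xi\ge-2\epsilon^2\ge\eta$, so it is also the projection onto $\mathcal X_1$. Moreover, $s'-\epsilon\xi'\ge\underline s(t)+\epsilon^3\ge(1+\epsilon^2)\underline s(t)$, which proves (c).

If instead $\alpha(t)<\epsilon^2/C_0$, then (a) gives $s\ge\underline s(t)-\epsilon^3$. By induction, all iterates up to time $t\le T$ lie in the convex set $\mathcal O\cap\{s\ge\epsilon-(t-1)\epsilon^3\}$, and restarts preserve this property. Since $T\epsilon^3=\epsilon/2$, the claim follows. □

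### B. Upper Bound

***Theorem 2:*** Under Assumptions 1–3, run (2) with $\alpha(t)=a/t$, where $a>1/(2n\sigma\kappa)$. Then, for all $T\ge3$,

$$\|\mathbf x(T)-\mathbf 1\otimes x^\star\|^2\le\frac CT,\qquad \Big\|\frac1T\sum_{t=1}^T\mathbf x(t)-\mathbf 1\otimes x^\star\Big\|^2\le\frac CT, \tag{5}$$

and

$$E(T)\le C(\ln T)^{2\theta/\pi}. \tag{6}$$

*Remark 1:* The choice $a=1/(n\sigma\kappa)$ of [1] is covered. Thus the basic algorithm already has the order of the epoch scheme, and by Theorem 1 neither can be tuned to a better worst-case order. The main assertion is (6). Although (5) is tight at each single horizon, (6) shows that one problem can make it tight on only a vanishing fraction of the dyadic time scales.

### C. Matching Lower Bound

***Theorem 3:*** Under Assumption 1, there are $G,r,c,T_0>0$, depending only on $\Phi$ and $\Psi$, with the following property. For every $T\ge T_0$ and every sequence $\alpha(1)\ge\dots\ge\alpha(T)\ge0$, there is a problem in $\mathcal P(1,1,G,2,r)$ on which (2) satisfies

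$$E(T)\ge c(\ln T)^{2\theta/\pi}.$$

Its dimension is $O(\ln T)$, and all agents have the same quadratic objective.

Combining Theorems 2 and 3 gives the following.

***Corollary 1:*** Under Assumption 1, for the class $\mathcal P$ of Theorem 3,

$$\inf_{\alpha\ \text{nonincreasing}}\ \sup_{\mathcal P}\ E(T)=\Theta\big((\ln T)^{2\theta/\pi}\big),$$

and the step-sizes of Theorem 2 attain this order. The quantity is bounded in $T$ if and only if $\Phi$ is reversible.

*Remark 2:* The intuition is that the projection residuals, divided by $\alpha(t)$, act as Lagrange multipliers. A squared error of order $1/t$ can last through a time scale only if these multipliers move afterwards. For symmetric $\Lambda$, such moves use up a bounded quadratic potential. For nonsymmetric $\Lambda$, the multipliers can spiral, and $\theta$ measures how much additional error this allows.

## IV. Illustrative Examples

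Take the uniform weights of [1], for which each nonzero $\phi_{ij}$ is the reciprocal of the in-degree of $i$, counting the self-loop.

1) *Undirected graphs.* Here $p_i$ is proportional to the degree, so $\Lambda$ is symmetric and $\nu=0$. Conversely, a single one-way link makes $\Lambda$ nonsymmetric. Hence the worst-case cumulative error is bounded on an undirected path, but unbounded on a complete graph with one arc deleted ($n\ge3$).

2) *The directed ring.* Here $\Lambda=(I-Z)/(2n)$, where $Z$ is the cyclic shift. This matrix is normal with eigenvalues $(1-e^{2\pi\mathrm ij/n})/(2n)$. Thus $\theta=\pi/2-\pi/n$ and $\nu=1-2/n$. No weights on $n$ nodes give a larger exponent. Indeed, $(p_i\phi_{ij})$ is a circulation, so $\Lambda$ is always a nonnegative combination of Laplacians of cycles of length at most $n$.

3) *An unbalanced graph.* Add the arc $2\to1$ to the ring $1\to2\to3\to1$. Then $p=(3,4,2)^\top/9$. By shift invariance we may take $\zeta_3=0$, which reduces $9\Lambda$ to $\begin{bmatrix}2&-1\\-2&2\end{bmatrix}$. Its symmetric part has determinant $7/4$ and its skew part has entries $\pm1/2$. Therefore $\tan\theta=1/\sqrt7$ and $\nu\approx0.230$.

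The largest exponent occurs on a balanced graph, so the logarithm is caused by irreversibility rather than imbalance. The tracking matrix $\Psi$ affects only the constants.

## V. Conclusion

For projected gradient tracking with different constraint sets, the best worst-case cumulative squared error over nonincreasing step-sizes has order $(\ln T)^{2\theta/\pi}$. Step-sizes $a/t$ with large enough $a$ attain it. They also attain the order $1/T$ for the last iterate, which is the best possible for this iteration. The lower bounds concern (2), not all distributed algorithms. The sharp growth in a fixed dimension, and under nonmonotone step-sizes, remains open.

## Appendix

Lemma 1 bounds the network errors at each time. Lemmas 2 and 3 form a matching pair: one limits what a bounded sequence can gain by spiraling, and the other constructs a sequence with that gain. The proofs of Theorems 2 and 3 transfer this pair to (2).

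### A. Technical Lemmas

Let $D(t)=\min_{v\in\mathcal X_o}\|\mathbf x(t)-\mathbf 1\otimes v\|_p$, so that $D(t)^2=\mathrm{dist}(\bar x(t),\mathcal X_o)^2+\|\mathbf x^\perp(t)\|_p^2$.

***Lemma 1:*** Under Assumptions 1–3, $\|\mathbf g(t)\|\le C$ for any step-sizes. There is $\rho\in(0,1)$, uniform over the class, such that if $0\le\alpha(\tau)\le\bar\alpha$ for $t_0\le\tau\le t$, then

$$D(t)+\|\mathbf x(t+1)-\mathbf x(t)\|+\|\mathbf g(t)+u\otimes\nabla f(\bar x(t))\|\le C(\bar\alpha+\rho^{t-t_0}).$$

*Proof:* The bound on $\mathbf g$ follows from (1) and (3). Next we use the interior-point argument of [6, Lemma 2]. Let $x_o$ be the center of the ball in Assumption 2, and let $d=\max_i\|x_i-\bar x\|$. If $d>0$, then

$$\frac{r\bar x+dx_o}{r+d}=\frac r{r+d}x_i+\frac d{r+d}\Big(x_o+\frac rd(\bar x-x_i)\Big)\in\mathcal X_i\quad\text{for all }i.$$

Hence $\mathrm{dist}(\bar x,\mathcal X_o)\le2Rd/r$, which also holds for $d=0$. It follows that $\|\mathbf x^\perp(t)\|_p\ge cD(t)$. If $v$ attains $D(t)$, then

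$$\|\Phi\mathbf x(t)-\mathbf 1\otimes v\|_p^2\le D(t)^2-(1-\gamma^2)\|\mathbf x^\perp(t)\|_p^2\le\rho_1^2D(t)^2$$

for a uniform $\rho_1<1$. The map $P_{\mathcal X}$ is nonexpansive in $\|\cdot\|_p$ and fixes $\mathbf 1\otimes v$. Therefore

$$D(t+1)\le\rho_1D(t)+C\alpha(t),\qquad\|\mathbf x(t+1)-\mathbf x(t)\|_p\le2D(t)+C\alpha(t),$$

which bounds the first two terms. Finally, $\sum_ig_i(t)=-\sum_i\nabla f_i(x_i(t))$, so

$$\begin{aligned}\mathbf g(t)+u\otimes\sum_i\nabla f_i(x_i(t))={}&(\Psi^{t-t_0}-u\mathbf 1^\top)\mathbf g(t_0)\\&-\sum_{\tau=t_0}^{t-1}(\Psi^{t-1-\tau}-u\mathbf 1^\top)\big(\nabla(\tau+1)-\nabla(\tau)\big).\end{aligned}$$

Now (1), Lipschitz continuity, and the first two bounds control the third term for any $\rho\in(\max\{\gamma,\rho_1\},1)$. □

Define $\lambda_j$ by $1-(1-z)^\beta=\sum_{j\ge1}\lambda_jz^j$. Since $0<\beta\le1$, these numbers are nonnegative and sum to one. Given an integer $K\ge1$ and a bounded sequence $(c_k)_{k\ge0}$, put

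$$\hat c_k=\sum_{j\ge1}\lambda_jc_{k+Kj}.$$

***Lemma 2:*** For $N\ge1$ and vectors $\mathbf W_k\in\mathbb R^{nm}$ with $\|\mathbf W_k\|\le1$,

$$\sum_{k=0}^{N-1}\ \sum_{j:\,k+Kj\ge N}\lambda_j\le K(eN)^\nu, \tag{7}$$

$$\sum_{k=0}^{N-1}\langle\Lambda(\hat{\mathbf W}_k-\mathbf W_k),\mathbf W_k\rangle\le\|\Lambda\|K(eN)^\nu. \tag{8}$$

*Proof:* The tail $\sum_{j>l}\lambda_j$ is the coefficient of $z^l$ in $(1-z)^{-\nu}$. Hence the tails for $l=0,\dots,N-1$ sum to $\prod_{l=1}^{N-1}(1+\nu/l)\le(eN)^\nu$. The inner sum in (7) is the tail at $l=\lfloor(N-1-k)/K\rfloor$, and each $l$ occurs at most $K$ times. This proves (7).

Replace $\mathbf W_k$ by zero for $k\ge N$. By (7), this changes the left side of (8) by at most its right side. For the truncated sequence, let $V(\omega)=\sum_k\mathbf W_ke^{-\mathrm ik\omega}$. By Parseval's identity, the left side becomes

$$-\frac1{2\pi}\int_0^{2\pi}\mathrm{Re}\big[(1-e^{\mathrm iK\omega})^\beta\,V(\omega)^{\mathsf H}\Lambda V(\omega)\big]\,d\omega .$$

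The arguments of the two factors are at most $\beta\pi/2$ and $\theta$ in absolute value. Since $\beta\pi/2+\theta=\pi/2$, this expression is nonpositive. □

***Lemma 3:*** Let $\theta>0$. There are $c_1,C_1>0$, depending only on $\theta$, such that for every $N$ some unit vectors $z_1,\dots,z_N\in\mathbb C^N$ satisfy

$$\mathrm{Re}\big[e^{-\mathrm i\theta}(z_k^{\mathsf H}z_l-1)\big]\ge c_1N^{-\beta}\quad\text{for }l>k,$$

$$|z_k^{\mathsf H}z_l-1|\le C_1N^{-\beta}|k-l|\quad\text{for all }k,l.$$

*Proof:* On $(0,\infty)$, let $d\mu=\frac{\beta}{\Gamma(1-\beta)}\omega^{-1-\beta}e^{-\omega}d\omega$. The identity

$$w^\beta=\frac\beta{\Gamma(1-\beta)}\int_0^\infty(1-e^{-w\omega})\omega^{-1-\beta}d\omega,\qquad\mathrm{Re}\,w>0,$$

gives $\int(e^{\mathrm ij\omega}-1)\,d\mu=1-(1-\mathrm ij)^\beta$. For $j\ge1$, let $\varphi=\operatorname{arccot}j\le\pi/4$, and put $H(\varphi)=\sin(\beta\varphi)/\sin^\beta\varphi$. Since $\theta+\beta\pi/2=\pi/2$,

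$$\mathrm{Re}\Big[e^{-\mathrm i\theta}\int(e^{\mathrm ij\omega}-1)\,d\mu\Big]=H(\tfrac\pi2)-H(\varphi)\ge H(\tfrac\pi2)-H(\tfrac\pi4)>0. \tag{9}$$

Here we used $(\ln H)'=\beta(\cot\beta\varphi-\cot\varphi)>0$.

Delete the part of $\mu$ on $(0,1/N)$. This changes the left side of (9) by at most $j\int_0^{1/N}\omega\,d\mu\le C_2jN^{\beta-1}$. Then add an atom of mass $AN^\beta$ at $\theta/N$, where $A=C_2/(1-\cos\theta)$. For $j\le N$, concavity of the cosine shows that the atom contributes

$$AN^\beta\big(\cos(\theta-j\theta/N)-\cos\theta\big)\ge C_2jN^{\beta-1}.$$

So the lower bound in (9) holds for the new measure when $1\le j\le N$. This measure has mass $\Theta(N^\beta)$ and a bounded first moment. Normalize it to a probability measure, and let $z_k$ be the function $e^{\mathrm ik\omega}$ in its $L^2$ space. These unit vectors satisfy both inequalities, and their span embeds isometrically in $\mathbb C^N$. □

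### B. Proof of Theorem 2

Translate the coordinates so that $x^\star=0$. Put $F=\nabla f(0)$, $e_t=\|\bar x(t)\|^2$, and $\chi=an\sigma\kappa>1/2$. Taking $t_0=\lceil t/2\rceil$ shows that all three terms in Lemma 1 are $O(1/t)$. Hence the vectors

$$\mathbf w(t)=\frac{\mathbf x^\perp(t)}{\alpha(t)},\qquad\mathbf y(t)=\frac{\Pi\big(\Phi\mathbf x(t)+\alpha(t)\mathbf g(t)-\mathbf x(t+1)\big)}{\alpha(t)}$$

are bounded. Each $y_i(t)$ is normal to $\mathcal X_i$ at $x_i(t+1)$, and $0\in\mathcal X$. Therefore

$$S(t):=\langle\mathbf y(t),\mathbf x(t+1)\rangle=\max_{\mathbf x\in\mathcal X}\langle\mathbf y(t),\mathbf x\rangle\ge0. \tag{10}$$

Lemma 1 also gives

$$\begin{aligned}\mathbf y(t)={}&\Pi\big(\Phi\mathbf w(t)-\mathbf w(t+1)\big)-p\otimes\frac{\bar x(t+1)-\bar x(t)}{\alpha(t)}\\&-\Pi u\otimes\nabla f(\bar x(t+1))+O(1/t).\end{aligned}\tag{11}$$

Summing over the agents, we find that $q(t):=\sum_iy_i(t)+\kappa F$ satisfies

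$$q(t)=-\frac{\bar x(t+1)-\bar x(t)}{\alpha(t)}-\kappa\big(\nabla f(\bar x(t+1))-F\big)+O(1/t). \tag{12}$$

Since $f$ is $n\sigma$-strongly convex,

$$2a\langle q(t),\bar x(t+1)\rangle\le te_t-(t+2\chi)e_{t+1}+C\sqrt{e_{t+1}}/t. \tag{13}$$

*Step 1: Last iterate.* Optimality of $0$ gives $\langle F,\bar x(t+1)\rangle\ge-CD(t+1)$. Hence $S(t)\le\langle q(t),\bar x(t+1)\rangle+C/t$, and (13) yields

$$0\le2aS(t)\le te_t-(t+2\chi)e_{t+1}+C/t. \tag{14}$$

With the constant $C$ of (14), induction gives $te_t\le\max\{e_1,2C/(2\chi-1)\}$. Since $\|\mathbf x^\perp(t)\|=O(1/t)$, the first bound in (5) follows. The second follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

*Step 2: Dyadic averages.* Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $\delta=\min\{1,\chi-\frac12\}$. For $t\in I_k$, let $\omega_t=(t/2^k)^\delta\in[1,2]$. Define

$$\Omega_k=\sum_{t\in I_k}\omega_t\alpha(t),\qquad\mathsf A_k[h]=\frac1{\Omega_k}\sum_{t\in I_k}\omega_t\alpha(t)h(t).$$

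Then $\Omega_k=\Omega+O(2^{-k})$, where $\Omega=a\int_1^2s^{\delta-1}ds$. The averaging weights are monotone in $t$ and of order $2^{-k}$. Summation by parts thus gives, for bounded $h$,

$$\mathsf A_k[h(t+1)-h(t)]=O(2^{-k}). \tag{15}$$

Let $\mathbf W_k,\mathbf Y_k,S_k,q_k$ be the averages of $\mathbf w,\mathbf y,S,q$ under $\mathsf A_k$. Put $B_k=2^ke_{2^k}$ and

$$Q_k=B_k+B_{k+1}+\sum_{t\in I_k}\big(e_{t+1}+S(t)\big).$$

Step 1 and the sum of (14) over $I_k$ show that $Q_k\le C$. Moreover,

$$S_k\le C2^{-k}Q_k,\qquad\|q_k\|^2\le C2^{-k}(Q_k+2^{-k}). \tag{16}$$

The first bound is immediate. For the second, summation by parts in (12) gives

$$\|q_k\|\le C\Big(\sqrt{e_{2^k}}+\sqrt{e_{2^{k+1}}}+2^{-k}\sum_{t\in I_k}\sqrt{e_{t+1}}+2^{-k}\Big),$$

and we apply the Cauchy–Schwarz inequality.

*Step 3: Comparison with later multipliers.* Fix $K\ge1$. All constants below are independent of $K$. If $\mathbf w'$ is bounded and $\bar w'=0$, then (11), Step 1, and (15) give

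$$\begin{aligned}\langle\mathbf y(t),\mathbf w'\rangle&=\langle\Phi\mathbf w(t)-\mathbf w(t+1)-u\otimes F,\mathbf w'\rangle_p+O(t^{-1/2}),\\ \langle\hat{\mathbf Y}_k,\mathbf w'\rangle&=-\langle\Lambda\hat{\mathbf W}_k,\mathbf w'\rangle-\langle u\otimes F,\mathbf w'\rangle_p+O(2^{-k/2}).\end{aligned}$$

By (10), $\langle\hat{\mathbf Y}_k,\mathbf x\rangle\le\hat S_k$ for every $\mathbf x\in\mathcal X$. Thus, for $t\in I_k$,

$$\begin{aligned}S(t)-\hat S_k&\le\langle\mathbf y(t)-\hat{\mathbf Y}_k,\mathbf x(t+1)\rangle\\&=\langle q(t)-\hat q_k,\bar x(t+1)\rangle+\alpha(t)U(t)+O(2^{-3k/2}),\end{aligned}\tag{17}$$

where

$$U(t)=\langle\Phi\mathbf w(t)-\mathbf w(t+1),\mathbf w(t+1)\rangle_p+\langle\Lambda\hat{\mathbf W}_k,\mathbf w(t+1)\rangle .$$

We multiply (17) by $\omega_t$, sum over $I_k$, and estimate three contributions.

First, put $\tilde{\mathbf w}=\mathbf w-\mathbf W_k$. By (15), the cross terms in $U$ average to $O(2^{-k})$, so

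$$\mathsf A_k[U]=\langle\Lambda(\hat{\mathbf W}_k-\mathbf W_k),\mathbf W_k\rangle+\mathsf A_k\big[\langle\Phi\tilde{\mathbf w}(t)-\tilde{\mathbf w}(t+1),\tilde{\mathbf w}(t+1)\rangle_p\big]+O(2^{-k}).$$

By (1), the middle term is at most $\frac12\mathsf A_k[\|\tilde{\mathbf w}(t)\|_p^2-\|\tilde{\mathbf w}(t+1)\|_p^2]$, which is $O(2^{-k})$ by (15). Hence

$$\sum_{t\in I_k}\omega_t\alpha(t)U(t)\le\Omega\langle\Lambda(\hat{\mathbf W}_k-\mathbf W_k),\mathbf W_k\rangle+C2^{-k}. \tag{18}$$

Second, we use (13) and telescope $t^{1+\delta}e_t$. Since $(t+1)^{1+\delta}-t^{1+\delta}=(1+\delta+O(1/t))t^\delta$ and $2\chi\ge1+2\delta$,

$$2a\sum_{t\in I_k}\omega_t\langle q(t),\bar x(t+1)\rangle\le B_k-2^\delta B_{k+1}-\delta\sum_{t\in I_k}e_{t+1}+C2^{-k/2}. \tag{19}$$

Third, $\hat S_k$ and $\hat q_k$ involve only indices at least $k+K$. By (16), Jensen's inequality, and the Cauchy–Schwarz inequality,

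$$\sum_{t\in I_k}\omega_t\big(\hat S_k+\|\hat q_k\|\sqrt{e_{t+1}}\big)\le C2^{-K/2}\big(Q_k+\hat Q_k+2^{-k}\big). \tag{20}$$

*Step 4: Summation over scales.* We have

$$\sum_{k<N}(2^\delta B_{k+1}-B_k)\ge(2^\delta-1)\sum_{k=1}^NB_k-B_0.$$

Therefore (17)–(20), summed over $0\le k<N$, give

$$c\sum_{k<N}Q_k\le C+\Omega\sum_{k<N}\langle\Lambda(\hat{\mathbf W}_k-\mathbf W_k),\mathbf W_k\rangle+C2^{-K/2}\sum_{k<N}(Q_k+\hat Q_k).$$

By (8), the first sum on the right is at most $CKN^\nu$. By (7) and $Q_k\le C$,

$$\sum_{k<N}\hat Q_k\le\sum_{k<N}Q_k+CKN^\nu .$$

Choose $K$ to be a constant large enough that the terms in $Q_k$ on the right are absorbed on the left. Then $\sum_{k<N}Q_k\le CN^\nu$. For $N=\lceil\log_2T\rceil$, we have $E(T)\le C+C\sum_{k<N}Q_k$, which proves (6). □

### C. Proof of Theorem 3

If $\theta=0$, Theorem 1 gives $E(T)\ge n/8$. So let $\theta>0$, and take $T$ large in terms of the weights only. Let $\mathcal M$ be the sum of those $\alpha(t)$, $t\le T$, that are at most $T^{-1/2}$.

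*Step 1: The case $\mathcal M\le\ln T/(16n)$.* Use (4) with $\epsilon=T^{-1/4}$. Let $t_1$ be the first time at which $\alpha(t)\le\epsilon^2$, or $T$ if there is none. Facts (b) and (c) in the proof of Theorem 1 give $\underline s(t)=\epsilon$ for $t\le t_1$.

For $t_1\le t<T$, Lemma 1 shows that the $s$-component of $g_i(t)$ is $-nu_i\underline s(t)+O(\epsilon^2+\rho^{t-t_1})$. By fact (a), as long as $\underline s(t)\ge0$,

$$\underline s(t+1)\ge(1-n\alpha(t))\underline s(t)-C\alpha(t)(\epsilon^2+\rho^{t-t_1}).$$

By induction, for all $t\le T$,

$$\underline s(t)\ge\epsilon e^{-2n\mathcal M}-C\epsilon^2(\mathcal M+1)\ge\tfrac12T^{-3/8}.$$

Hence $E(T)\ge T^{1/4}/4$, which suffices. From now on, assume $\mathcal M>\ln T/(16n)$.

*Step 2: Selection of time scales.* Fix an integer $K_0$ with $c_1(2^{K_0/2}-1)\ge2C_1$. By monotonicity, the sets

$$\{t\le T:\ 2^{-j}T^{-1/2}<\alpha(t)\le2^{1-j}T^{-1/2}\},\qquad1\le j\le\lceil\tfrac12\log_2T\rceil,$$

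are intervals. There are at most $\ln T$ of them, and all smaller step-sizes sum to at most one. Discard each interval whose step-sizes sum to less than $1/(64n)$. Of the rest, keep the residue class of $j$ modulo $K_0$ with the largest total step-size.

We obtain disjoint intervals $J_1,\dots,J_{N'}$ and numbers $\alpha_k\le T^{-1/2}$ such that $\alpha(t)\in[\alpha_k,2\alpha_k]$ on $J_k$, and

$$\alpha_{k+1}\le2^{-K_0}\alpha_k,\qquad\alpha_k|J_k|\ge c,\qquad\sum_k\alpha_k|J_k|\ge c\ln T. \tag{21}$$

Let $N=\lceil\ln T\rceil+1>N'$, and take $z_1,\dots,z_N$ from Lemma 3. For large $T$, we have $2\alpha_k\le N^{-4}$. Put $\epsilon_k=(c_1N^{-\beta}\alpha_k)^{1/2}$ for $k\le N'$, and $\epsilon_k=0$ for $N'<k\le N$.

*Step 3: The problem.* Since $\Lambda$ is real, conjugating and scaling a maximizer in the definition of $\theta$ gives $\zeta$ with $\zeta^{\mathsf H}\Lambda\zeta=n\kappa e^{-\mathrm i\theta}$. Put

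$$b_i=np_iu_i,\qquad\varsigma_i=b_ie^{-\mathrm i\theta}-\zeta_i^{\mathsf H}(\Lambda\zeta)_i,$$

so that $\sum_i\varsigma_i=0$. Write $x=(h,s,\xi,\eta)\in\mathbb R\times\mathbb R\times\mathbb C^N\times\mathbb C^N$, so that $m=4N+2$. Define

$$\begin{aligned}f_i(x)&=h+\tfrac12\|x\|^2,\qquad x_i(1)=0,\\ y_i^l&=-\big(b_i,\ b_i\epsilon_l,\ (\Lambda\zeta)_iz_l,\ \varsigma_iz_l/N\big),\\ \mathcal X_i&=\{x\in\mathbb B_2:\ \langle y_i^l,x\rangle\le0,\ l=1,\dots,N\}.\end{aligned}$$

The vectors $y_i^l$ are bounded. Hence $\mathcal X_o$ contains a ball at $(1,0,0,0)$ whose radius depends only on the weights. We choose $G$ and $r$ so that both this problem and (4) belong to $\mathcal P(1,1,G,2,r)$. Since $\sum_iy_i^N=-(n\kappa,0,0,0)$, we have $h\ge0$ on $\mathcal X_o$, and so $x^\star=0$.

For $k\le N'$ and $\alpha\in[\alpha_k,2\alpha_k]$, consider the points

$$v_i^k(\alpha)=\big(-\epsilon_k^2-\alpha\cos\theta,\ \epsilon_k,\ \alpha\zeta_iz_k,\ \alpha Nz_k\big)=(0,\epsilon_k,0,0)+O(N\alpha_k). \tag{22}$$

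The choice of $\varsigma_i$ gives, for every agent,

$$\frac{\langle y_i^l,v_i^k(\alpha)\rangle}{b_i}=\epsilon_k(\epsilon_k-\epsilon_l)-\alpha\,\mathrm{Re}\big[e^{-\mathrm i\theta}(z_k^{\mathsf H}z_l-1)\big].$$

This vanishes for $l=k$. For $l>k$, Lemma 3 bounds it by $\epsilon_k^2-c_1N^{-\beta}\alpha_k=0$. For $l<k$, Lemma 3 and (21) bound it by

$$N^{-\beta}\alpha_k\big[-c_1(2^{K_0(k-l)/2}-1)+2C_1(k-l)\big]\le0 .$$

Thus $v_i^k(\alpha)\in\mathcal X_i$, and $y_i^k$ is normal to $\mathcal X_i$ at this point. In stacked form,

$$\mathbf v^k(\alpha)=P_{\mathcal X}\big(\mathbf v^k(\alpha)+\alpha\Pi^{-1}\mathbf y^k\big). \tag{23}$$

*Step 4: Attraction toward $\mathbf v^k$.* Fix $k\le N'$, and split the first $3\ell$ times of $J_k$ into three consecutive parts of length $\ell=\lfloor|J_k|/3\rfloor$. By (21), $\alpha_k\ell\ge c$, so $\rho^\ell=O(\alpha_k)$. After the first part, Lemma 1 therefore gives

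$$g_i(t)=-nu_i\big((1,0,0,0)+\bar x(t)\big)+O(\alpha_k).$$

For such $t\in J_k$, write $\alpha=\alpha(t)$, $\mathbf v(t)=\mathbf v^k(\alpha)$, and $\mathbf d(t)=\mathbf x(t)-\mathbf v(t)$. By (23) and nonexpansiveness,

$$\|\mathbf x(t+1)-\mathbf v(t)\|_p\le\|\Phi\mathbf d(t)+\alpha\mathbf e\|_p,\qquad\mathbf e=\mathbf g(t)-\Pi^{-1}\mathbf y^k-\frac{(I-\Phi)\mathbf v(t)}\alpha .$$

The terms containing $\Lambda\zeta$ cancel in $\mathbf e$. By (22), its $i$th block is

$$-nu_i\bar d(t)+\Big(0,0,0,\frac{\varsigma_iz_k}{Np_i}\Big)+O(N\alpha).$$

Since $\sum_i\varsigma_i=0$ and $\alpha\le N^{-4}$,

$$\bar e=-n\kappa\bar d(t)+O(N\alpha),\qquad\|\mathbf e^\perp\|_p\le C\big(\|\bar d(t)\|+1/N\big).$$

Apply $((1-\lambda)A+B)^2\le(1-\lambda)A^2+B^2/\lambda$ to the mean with $\lambda=n\kappa\alpha$, and to the disagreement with $\lambda=1-\gamma$. For large $T$,

$$\begin{aligned}\|\mathbf x(t+1)-\mathbf v(t)\|_p^2&\le(1-n\kappa\alpha+C\alpha^2)\|\bar d(t)\|^2+\gamma\|\mathbf d^\perp(t)\|_p^2+CN^2\alpha^3+\frac{C\alpha^2}{N^2}\\&\le\Big(1-\frac{n\kappa\alpha}2\Big)\|\mathbf d(t)\|_p^2+\frac{C\alpha^2}{N^2}.\end{aligned}$$

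Distinguish whether the last term exceeds $n\kappa\alpha\|\mathbf d(t)\|_p^2/4$. If also $t+1\in J_k$, this gives

$$\|\mathbf d(t+1)\|_p\le\max\Big\{(1-c\alpha_k)\|\mathbf d(t)\|_p,\ \frac{C\sqrt{\alpha_k}}N\Big\}+CN\big(\alpha(t)-\alpha(t+1)\big).$$

By monotonicity, the last terms sum over $J_k$ to at most $CN\alpha_k$. Also,

$$N\alpha_k\le\sqrt{\alpha_k}/N\le C\epsilon_k/\sqrt N.$$

Since $\alpha_k\ell\ge c$, there is a constant $\vartheta<1$ such that, for every $t$ in the second part,

$$\|\mathbf d(t+\ell)\|_p\le\vartheta\|\mathbf d(t)\|_p+C\epsilon_k/\sqrt N .$$

By (22) and the triangle inequality,

$$\epsilon_k-\|\mathbf x(t+\ell)\|_p\le\vartheta\big(\epsilon_k+\|\mathbf x(t)\|_p\big)+C\epsilon_k/\sqrt N .$$

Hence $\|\mathbf x(t)\|_p+\|\mathbf x(t+\ell)\|_p\ge(1-\vartheta)\epsilon_k/2$ for large $T$. Square this inequality and sum over the second part of each $J_k$. Using $x^\star=0$, $\|\cdot\|\ge\|\cdot\|_p$, and (21), we conclude that

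$$E(T)\ge c\sum_k|J_k|\epsilon_k^2\ge cN^{-\beta}\sum_k\alpha_k|J_k|\ge c(\ln T)^{1-\beta}=c(\ln T)^{2\theta/\pi}.\qquad\square$$
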